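\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{VC Dimension and Precision Bound the Query Complexity of Linear Preference Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a model of preferences that can be learned from few observations can also be elicited with far fewer questions. We prove that for every model of linear preferences with VC dimension $d$, an agent's choices on any $n$ pairs of plans can be determined with $O(d\log(nL))$ membership queries. Here $L$ is the number of binary orders of magnitude spanned by the agent's nonzero utility differences on those pairs. The bound does not involve the number $T$ of time periods, and its dependence on the margin is doubly logarithmic. Point location in hyperplane arrangements, the standard tool for this task, gives bounds that are at least linear in $T$, although the common discounting models have $d=O(\log T)$. For weights that are polynomials of degree $D$ in $k$ parameters our bound becomes $O(k\log(nDL))$, and we construct discounting models on which $\Theta(k\log L)$ is the right order over a range of $L$. In particular, when $L$ is unrestricted, there is a one-parameter model of VC dimension $O(\log T)$ that requires $\Omega(T)$ queries. All of our bounds count queries and not running time.
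\end{abstract}

\section{Introduction}

We consider an analyst who wants to predict how an agent chooses between streams of payoffs over $T$ periods. The analyst has a model of how the agent weights the periods, and may run an experiment in which the agent is asked to choose between pairs of plans. How many questions does the experiment need?

Chase and Prasad \cite{CP} showed that a model is worth a great deal to an analyst who only observes. General discounting has VC dimension about $T$, whereas exponential, hyperbolic and quasi-hyperbolic discounting have VC dimension about $\log T$. Their broader aim was to find the structural conditions that make a model easy to learn under different powers of the analyst, and for an analyst who experiments their answers are partial. They analyze stream-based sampling for one model and one specially chosen distribution. They also give a binary search by membership queries, and argue that this is the right framework for learning economic parameters. That search applies when a single parameter can be read stably from the ratio of two weights. It controls the error in the parameter, which does not control the prediction error uniformly over distributions.

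The difficulty in going further is that the agent only answers linear questions. The analyst cannot ask whether the parameters lie in a set of his choosing, and a general model need not have identifiable parameters, or any parameters at all. There is a well developed theory of learning from linear questions, but its distribution-free bounds are at least linear in the ambient dimension $T$. They give up exactly the advantage that the model was supposed to provide.

We show that no structural condition beyond a small VC dimension is needed, up to a term that is doubly logarithmic in how close the agent is to indifference. We also show that this term cannot be removed. Section 3 has the formal statements.

\subsubsection*{Summary of results and techniques}

Let the model be any set of weight vectors in $\RR^T$, and let $d$ be its VC dimension. Our main theorem gives a deterministic strategy that finds the agent's choices on any $n$ given pairs with $O(d\log(nL))$ queries, where $2^L$ is essentially the ratio of the largest to the smallest nonzero utility difference. The strategy need not know $L$. When $L$ is polynomial in $n$, so that margins may be exponentially small, the bound is $O(d\log n)$. This is the order that Sauer's lemma gives if arbitrary yes-or-no questions are allowed.

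It follows that every such model can be learned to error $\varepsilon$, with constant confidence, from unlabeled data and
$$O\big(d\log(d/\varepsilon)+d\log\log(1/\gamma)\big)$$
queries, under any distribution for which all but an $\varepsilon/4$ fraction of pairs have margin more than $\gamma$. Passive learning needs order $d/\varepsilon$ labels in the worst case. Every query we use compares two mixtures of the given plans. For this reason the theorem extends to nonlinear utility functions, provided the agent ranks lotteries by expected utility.

The proof has two steps. First, the VC dimension limits the magnitudes of the utility differences as well as their signs, since comparing one difference with a multiple of another is itself a choice between plans. This gives a list of $N=(nL)^{O(d)}$ candidates, one of which matches the agent's differences up to a small relative error in each coordinate that is not negligible.

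Second, we show that any such list can be searched with $O(\log N)$ linear questions. The candidates that matter may be exponentially close to one another, and a question that separates them must still be reliable despite the relative error. We find one by rescaling the coordinates, with scales chosen by minimizing a convex function. Rescaling preserves relative errors, and we prove that it spreads the candidates out far enough for a single hyperplane to separate a constant fraction of them from another constant fraction.

For the lower bound we hide an unknown scale in the agent's weights. Until the analyst has found that scale, each question is decided by a single term and says nothing about the others.

\subsubsection*{Related work}

The learning-theoretic study of preference relations that we follow is due to Basu and Echenique \cite{BE} for choice under uncertainty and to Chase and Prasad \cite{CP} for choice over time.

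When all weight vectors in $\RR^T$ are allowed, our problem is point location in an arrangement of $n$ hyperplanes by a linear decision tree. Bounds polynomial in $T$ and $\log n$ go back to Meyer auf der Heide \cite{MADH} and Meiser \cite{MEISER}, and were improved by Kane, Lovett and Moran \cite{KLM} and Ezra and Sharir \cite{ES}. The closest earlier result is that of Hopkins, Kane, Lovett and Mahajan \cite{HKLM}, who use $O(T\log^2T\log n)$ randomized queries at constant error probability. These bounds need no assumption on precision, but they do not improve when the weights are known to lie in a small model. The bounds of Kane, Lovett, Moran and Zhang \cite{KLMZ} for comparison queries also grow with the ambient dimension. More recent work on the power of synthesized queries includes \cite{SHARMA,WD}. To our knowledge, no earlier bound for arbitrary subclasses of halfspaces replaces the ambient dimension by the VC dimension while depending only doubly logarithmically on the margin.

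Bounds in terms of the VC dimension or the number of labelings are known for more powerful questions. These include arbitrary binary queries \cite{KMT}, the region queries of Kontonis, Ma and Tzamos \cite{KMTZ}, and Grigoriev's sign tests of products of the given polynomials \cite{GRIG}. Such questions are in general not choices between two plans. At the other extreme, an analyst who may only ask about the sampled pairs can need a linear number of labels \cite{DAS04,HY}.

We borrow several ideas. Measuring progress by the number of pairs of hypotheses still to be separated comes from Dasgupta's splitting index \cite{DAS05}, and we handle wrong answers by multiplicative weights \cite{LW}. Our rescaling is a form of matrix scaling \cite{LSW}, and is a diagonal relative of the transform of Barthe and Forster \cite{BARTHE,FORSTER} used in \cite{KLM,HKLM}. Those papers put the data in isotropic position, which gives a good margin to roughly a $1/T$ fraction of it. We scale the hypotheses instead, with target marginals determined by where they disagree. Our lower bound is in the spirit of Rabin's theorem on verifying simultaneous positivity \cite{RABIN}.

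\section{Model and Preliminaries}

Logarithms are to base $2$ unless written $\ln$. Implied constants are absolute unless we say otherwise.

A \emph{plan} is a vector in $\RR^T$. A \emph{linear model} is a Borel set $W\subseteq\RR^T$, and the agent $w\in W$ has the preference
$$x\succsim_w y\quad\text{if and only if}\quad w\cdot x\ge w\cdot y.$$
The \emph{VC dimension} $d$ of $W$ is the largest number of pairs in $\RR^T\times\RR^T$ on which the agents in $W$ realize every pattern of choices. We assume $d\ge1$.

\subsection{Learnability}

A \emph{pool} is a list of $n\ge2$ pairs $(x^i,y^i)$. The agent's vector of utility differences is
$$z=z(w)\in\RR^n,\qquad z_i=w\cdot(x^i-y^i).$$
To \emph{label} the pool is to find $\one[z_i\ge0]$ for every $i$. This is the central task in distribution-free active learning. Indeed, if the pool consists of
\begin{equation}\label{eq:n}
n=\Theta\left(\frac1\varepsilon\left(d\log\frac1\varepsilon+\log\frac1\zeta\right)\right)
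\end{equation}
independent draws from a distribution $\mu$, with a large enough constant and $\varepsilon,\zeta\le 1/2$, then with probability at least $1-\zeta/2$ every member of $W$ that disagrees with the agent on at most $\varepsilon n/2$ of the pairs has $\mu$-error at most $\varepsilon$ \cite{BEHW}.

\begin{definition}
The \emph{precision} of an agent on a pool is
$$L=2+\log\frac{\max_i|z_i|}{\min\{|z_i|:z_i\ne0\}},$$
with $L=2$ if $z=0$.
\end{definition}

Exact indifference costs no precision. The analyst is also free to multiply each pair by a positive constant beforehand, since this does not change any choice.

A \emph{membership query} presents any pair of plans and returns the agent's choice. Our strategies use a special kind. For nonzero $q\in\RR^n$ with positive and negative parts $q^+$ and $q^-$, the \emph{mixture query} $q$ presents the pair
$$\frac1{\|q\|_1}\sum_i(q_i^+x^i+q_i^-y^i),\qquad \frac1{\|q\|_1}\sum_i(q_i^+y^i+q_i^-x^i).$$
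Its answer is $\one[q\cdot z\ge0]$. Our lower bound allows all membership queries.

The upper bounds use the model only through the set $Z=\{z(w):w\in W\}$, and only through the following property.

\begin{definition}
Let $k\ge1$ and $K\ge2$. A set $Z\subseteq\RR^n$ has \emph{growth $(k,K)$} if, for every $m\ge1$ and all $q^1,\dots,q^m\in\RR^n$ with at most two nonzero entries each, the vector $(\one[q^l\cdot z\ge0])_{l\le m}$ takes at most $(Km)^k$ values as $z$ ranges over $Z$.
\end{definition}

By Sauer's lemma, a model of VC dimension $d$ makes at most $(m+1)^d$ patterns of choices on $m$ pairs. So it has growth $(d,2)$ on every pool.

\subsection{Discounted utility}

A \emph{discounting model} is a linear model whose weights satisfy $1>w_1>\dots>w_T>0$. Extending the one-parameter class $\mathcal{P}_{\mathcal{PW}}$ of \cite{CP}, we say that a linear model has \emph{polynomial weights} if $w_t=Q_t(\theta)$, where $\theta$ ranges over a subset of $\RR^k$ and $Q_1,\dots,Q_T$ are known polynomials of degree at most $D\ge1$. Up to a positive common factor, this covers exponential, hyperbolic and quasi-hyperbolic discounting with $k\le2$ and $D\le T$. It also covers aggregates $w_t=\sum_{j\le r}\lambda_j\delta_j^t$ of $r$ discount factors (see \cite{CE}), with $k=2r$ and $D=T+1$.

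By Warren's theorem \cite{WARREN}, in the form given in \cite{GJ}, any $m\ge k$ polynomials of degree at most $D$ in $k$ variables realize at most $(8eDm/k)^k$ sign vectors in $\{-,0,+\}^m$. Hence a model with polynomial weights has growth $(k,22D)$ on every pool, and $d=O(k\log(2D))$.

\section{Main Results}

We first describe what the analyst can achieve in every model, and then show that the dependence on precision is unavoidable.

\subsection*{What an experiment can achieve}

\begin{thm}\label{exact}
Let $W$ be a linear model of VC dimension $d$. For every pool of $n$ pairs there is a deterministic strategy that labels the pool correctly for every $w\in W$ and makes
$$O(d\log(nL))$$
mixture queries, where $L$ is the precision of $w$ on the pool. The strategy is not told $L$. For a model with polynomial weights, $O(k\log(nDL))$ queries suffice.
\end{thm}

The dependence on $n$ is optimal in general when $n\ge d^2$. Take $W=\{1\}\times[0,1]^d$, whose VC dimension is at most $d+1$, and a pool that compares each of the $d$ free weights with $\lfloor n/d\rfloor$ equally spaced thresholds. Agents of precision $O(\log n)$ produce at least $\lfloor n/d\rfloor^d$ labelings, so $\Omega(d\log(n/d))$ queries are needed.

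For exponential or hyperbolic discounting, a binary search among the roots of the $n$ utility differences already uses $O(\log(nT))$ queries for every $L$, because the parameter can be compared directly with any threshold. The point of Theorem \ref{exact} is that it needs no such access to the parameters.

If the analyst is content to ignore choices that are very close to indifference, he can fix the number of questions in advance and tolerate mistakes by the agent.

\begin{thm}\label{robust}
Let $W$ be a linear model of VC dimension $d$, let $0<\gamma\le1/2$, and let $f\ge0$ be an integer. For every pool of $n$ pairs there is a deterministic strategy that makes
$$O\big(d\log(n\log(1/\gamma))+f\big)$$
mixture queries and outputs $w'\in W$ with the following guarantee. If the agent is $w\in W$ and at most $f$ answers are wrong, then $z_i(w')$ has the same sign as $z_i(w)$ whenever $|z_i(w)|\ge\gamma\|z(w)\|_\infty>0$.
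\end{thm}

The wrong answers may be placed adversarially, and $f$ may be a small constant fraction of the number of queries.

\begin{cor}\label{pac}
Let $W$ have VC dimension $d$, and let $0<\gamma,\varepsilon,\zeta\le1/2$ be given. Suppose that the agent $w\in W$ and the distribution $\mu$ satisfy
$$\mu\{(x,y):|w\cdot(x-y)|\le\gamma\|w\|_2\|x-y\|_2\}\le\varepsilon/4.$$
With $n$ as in \eqref{eq:n}, an analyst who draws $n$ unlabeled pairs and makes $O(d\log(n\log(1/\gamma)))$ queries can output a member of $W$ whose error is at most $\varepsilon$ with probability at least $1-\zeta$.
\end{cor}

Since only $\log L$ enters Theorem \ref{exact}, very crude estimates of the precision are enough.

\begin{cor}\label{poly}
Consider a model with polynomial weights and $\theta\in[0,1]^k$.
\begin{enumerate}
\item Let $B\ge1$. Suppose that the payoffs in the pool and the coefficients of the $Q_t$ are integers of absolute value at most $2^B$, and that the coordinates of $\theta$ are rationals with denominators at most $2^B$. Then $O(k\log(nkDBT))$ queries label the pool.
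\item For every pool with real payoffs there is a strategy that is always correct and, for each $0<\zeta<1$, makes $O(k\log(nkD)+k\log\log(4/\zeta))$ queries for all $\theta$ outside a set of Lebesgue measure at most $\zeta$.
\end{enumerate}
\end{cor}

The method also reaches models for which we have no good bound on the VC dimension.

\begin{cor}\label{analytic}
Suppose that real weights $w_t(\theta)$, $\theta\in[0,1]^k$, extend to holomorphic functions bounded by $M\ge2$ on an open set $\Omega\subseteq\mathbb{C}^k$ containing $[0,1]^k$. Let $\|x^i-y^i\|_1\le1$ for all $i$, and let $0<\gamma\le1/2$. Then $O(\log(n\log(M/\gamma)))$ queries suffice to output labels that are correct for every $i$ with $|z_i|\ge\gamma$. The implied constant depends only on $k$ and $\Omega$.
\end{cor}

An example is the generalized hyperbolic discount function $(1+\alpha t)^{-\beta/\alpha}$ of Loewenstein and Prelec \cite{LP}, with $(\alpha,\beta)$ in a fixed compact rectangle in $(0,\infty)^2$. Here $M=T^{O(1)}$ on a fixed neighborhood of the rectangle, so the bound is $O(\log(n\log(T/\gamma)))$.

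Finally, linearity in payoffs can be replaced by linearity in probabilities.

\begin{cor}\label{lottery}
Let $\mathcal{U}$ be any class of real functions on any set of plans, and suppose that the agent ranks finite lotteries over plans by the expectation of some $U\in\mathcal{U}$. Let $d$ be the VC dimension of these preferences on pairs of lotteries with at most two outcomes each. Then the bounds in terms of $d$ in Theorems \ref{exact} and \ref{robust} hold, with $z_i=U(x^i)-U(y^i)$ and with queries that compare lotteries over the plans in the pool.
\end{cor}

\subsection*{What an experiment cannot achieve}

Theorem \ref{exact} might suggest that $L$ is an artifact of the proof, as it is absent from the bounds for point location. It is not.

\begin{thm}\label{lower}
For every sufficiently large $m$ and every $1\le k\le m$, there are a discounting model with $T=km+1$ periods, whose weights are polynomials of degree at most $3m^2$ in $k$ parameters, and a pool of $n=km$ pairs with the following property. For every $L\ge m^{10}$, a randomized strategy that labels the pool with probability at least $2/3$ for each agent of precision at most $L$ must make, in the worst case over those agents, at least
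$$\frac1{80}\min\{m,\ k\log L\}$$
membership queries.
\end{thm}

For these models and $m^{10}\le L\le2^{m/k}$, Theorems \ref{exact} and \ref{lower} show that the query complexity is $\Theta(k\log L)$.

The case $k=1$ belongs to the class $\mathcal{P}_{\mathcal{PW}}$ of \cite{CP} and has VC dimension $O(\log T)$. With $L=2^m$ it requires $\Omega(T)$ queries. Under the uniform distribution on its pool, learning to error $\varepsilon=1/T$ means labeling the whole pool. It therefore takes $\Omega(1/\varepsilon)$ queries, against $O(\varepsilon^{-1}\log T)$ passive samples with an optimal learner \cite{HANNEKE}. So without some control of precision, membership queries can fail to give more than a logarithmic saving over passive learning.

For completeness we record that the ability to construct new pairs is essential. This is the familiar obstruction of \cite{DAS04,HY}.

\begin{prop}\label{stream}
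For exponential discounting with $T=3$ and every $n\ge2$, there is a pool of $n$ pairs on which a strategy that only asks about pairs in the pool needs at least $2n/3-1$ queries to label it with probability $2/3$. This holds even for agents of precision $O(\log n)$.
\end{prop}

\section{Upper Bounds}

Throughout this section $Z\subseteq\RR^n$ is the set of possible vectors of utility differences, and the query $q$ is answered by $\one[q\cdot z\ge0]$.

\subsection{Covering on a logarithmic scale}

\begin{definition}
Let $0<\xi,\tau\le1/2$. A vector $c$ with $\|c\|_\infty=1$ \emph{represents} a nonzero vector $z$ if
$$\left|\frac{z_i}{\|z\|_\infty}-c_i\right|\le\xi|c_i|+\tau\qquad\text{for all }i.$$
A \emph{$(\xi,\tau)$-cover} of $Z$ is a finite set of such vectors $c$ that contains a representative of every nonzero $z\in Z$.
\end{definition}

We will take $\xi$ polynomially small and $\tau$ exponentially small. The size of the cover depends only on $\log(1/\tau)$, and the number of queries only on the logarithm of that size. This is the source of the double logarithm.

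\begin{lem}\label{cover}
If $Z$ has growth $(k,K)$, then it has a $(\xi,\tau)$-cover of size at most $(Km)^k$, where $m=O(n^2\xi^{-1}\log(1/\tau))$.
\end{lem}

\begin{proof}
Let $R=\lceil\ln(1/\tau)/\ln(1+\xi)\rceil$ and $\Gamma=\{0\}\cup\{\pm(1+\xi)^{-r}:r=0,\dots,R\}$. Consider the $m=2n^2(2R+3)$ forms $\pm(z_i-az_j)$ with $i,j\le n$ and $a\in\Gamma$. Group the nonzero vectors of $Z$ according to which of these forms are nonnegative. There are at most $(Km)^k$ groups. Choose one vector from each and normalize it in $\|\cdot\|_\infty$.

Let $z$ and $c$ be normalized vectors from one group. Each form $z_i-az_j$ has the same sign in $\{-,0,+\}$ at both. Taking $a=0$ and $a=\pm1$ shows that their coordinates have the same signs and the same order of absolute values. So there is a $j$ with $z_j=c_j=\pm1$. It follows that $z_i$ and $c_i$ lie in a common closed interval between consecutive points of $\Gamma$. If this interval has $0$ as an endpoint, its length is at most $\tau$. Otherwise its length is at most $\xi|c_i|$.
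\end{proof}

\subsection{Finding a good query}

Fix $0<\gamma\le1/2$. For the rest of the section, set
\begin{equation}\label{eq:par}
\rho=\frac1{6\sqrt n},\qquad\sigma=\frac\rho{100n},\qquad\Lambda=\ln\frac{2\sqrt n}\gamma,\qquad\xi=\frac\sigma2,\qquad\tau=\frac{\sigma e^{-8n\Lambda}}{2\sqrt n}.
\end{equation}
Note that $\xi\le1/1000$ and $\tau\le\gamma/1000$. By Lemma \ref{cover}, a set of growth $(k,K)$ has a $(\xi,\tau)$-cover of size $N$ with
\begin{equation}\label{eq:N}
\log N=O\big(k\log(Kn\log(1/\gamma))\big).
\end{equation}

We need a geometric fact, whose proof is in the appendix. Balls are closed and Euclidean.

\begin{lem}\label{cut}
Let $\nu$ be a finitely supported probability distribution on the Euclidean unit sphere of $\RR^n$. Suppose that every ball of radius $\rho$ centered on the sphere has mass less than $7/8$. Then there is a unit vector $g$ with
$$\nu\{x:g\cdot x>\sigma\}\ge\frac1{72}\qquad\text{and}\qquad\nu\{x:g\cdot x<-\sigma\}\ge\frac1{72}.$$
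\end{lem}

Fix a $(\xi,\tau)$-cover. An ordered pair $(c,c')$ of its members is a \emph{conflict} if for some index $i$,
\begin{equation}\label{eq:conflict}
|c_i|\ge\gamma/2\qquad\text{and}\qquad\sgn(c_i)\,c_i'\le2\tau.
\end{equation}
For each conflict we fix one such index and call it the \emph{witness}. An answer to a query \emph{refutes} $c$ if every vector represented by $c$ would have given the opposite answer. The next lemma is the heart of the proof.

\begin{lem}\label{split}
For every probability distribution on conflicts there is a query such that, whichever answer it receives, a random conflict has a refuted member with probability at least $1/72$.
\end{lem}

\begin{proof}
Let $(c,c')$ be the random conflict, let $i$ be its witness, and let $p_j=\PP[i=j]$.

\emph{Choosing the scales.} For $s\in\RR^n$ let $S$ be the diagonal matrix with entries $e^{s_j}$, and write $\hat c=Sc/\|Sc\|_2$. Define
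$$\Phi(s)=\EE\ln\|Sc\|_2-\sum_jp_js_j.$$
Since $\|Sc\|_2\ge e^{s_i}\gamma/2$ and $\EE s_i=\sum_jp_js_j$, we have $\Phi\ge\ln(\gamma/2)$ everywhere. Also $\Phi(0)\le\ln\sqrt n$. Hence $\Phi(s)+\|s\|_1/(8n)$ attains its minimum, and a minimizer satisfies $\|s\|_1\le8n\Lambda$. Fix such an $s$. Minimality gives $|\partial_j\Phi(s)|\le1/(8n)$, and $\partial_j\Phi(s)=\EE\hat c_j^2-p_j$. Therefore
\begin{equation}\label{eq:marg}
p_j\le\EE\hat c_j^2+\frac1{8n}\qquad\text{for all }j.
\end{equation}
Every member $b$ of the cover has a coordinate of absolute value $1$. The bound on $\|s\|_1$ thus gives
\begin{equation}\label{eq:range}
e^{s_j}\le e^{8n\Lambda}\|Sb\|_2\qquad\text{for all }j.
\end{equation}

\emph{The rescaled candidates are spread out.} Let $\nu$ be the distribution of a vector that equals $\hat c$ or $\hat c'$ according to a fair coin. We claim that $\nu$ satisfies the hypothesis of Lemma \ref{cut}. Suppose instead that the ball of radius $\rho$ around a unit vector $u$ has mass at least $7/8$. Then the event $F$ that both $\hat c$ and $\hat c'$ lie in this ball has probability at least $3/4$.

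Let $I=\{j:|u_j|\le2\rho\}$. On $F$ we have $\sum_{j\in I}\hat c_j^2\le n(3\rho)^2=1/4$, and this sum never exceeds $1$. Summing \eqref{eq:marg} over $I$ gives
$$\PP[i\in I]\le\frac14+\frac14+\frac18<\frac34.$$
So for some conflict, $F$ holds and $|u_i|>2\rho$. Then $\hat c_i$ and $\hat c_i'$ both have the sign of $u_i$, and $|\hat c_i'|>\rho$. By \eqref{eq:range},
$$\sgn(c_i)\,c_i'>\rho\,e^{-s_i}\|Sc'\|_2\ge\rho\,e^{-8n\Lambda}>2\tau.$$
This contradicts \eqref{eq:conflict} and proves the claim.

\emph{The query.} Take $g$ from Lemma \ref{cut} and ask $q=Sg$. Suppose that a member $b$ of the cover represents $z$, normalized so that $\|z\|_\infty=1$. By \eqref{eq:range} and \eqref{eq:par},
$$|q\cdot z-q\cdot b|\le\|S(z-b)\|_2\le\xi\|Sb\|_2+\tau\sqrt n\max_je^{s_j}\le\sigma\|Sb\|_2.$$
Since $q\cdot b=\|Sb\|_2\,(g\cdot\hat b)$, the answer $0$ refutes every $b$ with $g\cdot\hat b>\sigma$, and the answer $1$ refutes every $b$ with $g\cdot\hat b<-\sigma$. In either case the refuted members have $\nu$-mass at least $1/72$.
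\end{proof}

\subsection{The search}

\begin{prop}\label{search}
Suppose that $Z$ has a $(\xi,\tau)$-cover of size $N$, with $\xi$ and $\tau$ as in \eqref{eq:par}, and let $f\ge0$ be an integer. There is a deterministic strategy with at most $288\ln N+200f+1$ queries that has the following property. If each of two nonzero vectors $z,z'\in Z$ disagrees with at most $f$ of the answers, then $z_iz_i'>0$ whenever $|z_i|\ge\gamma\|z\|_\infty$.
\end{prop}

\begin{proof}
Give each member $c$ of the cover the weight $\omega(c)=2^{-r}$, where $r$ is the number of answers so far that refute it. Let $\Psi$ be the sum of $\omega(c)\omega(c')$ over all conflicts. If there are no conflicts, no queries are needed. Otherwise, at each step apply Lemma \ref{split} to the distribution proportional to $\omega(c)\omega(c')$, and ask the resulting query.

A conflict with a refuted member loses at least half of its weight, so each answer multiplies $\Psi$ by at most $1-1/144$. Initially $\Psi\le N^2$. After $\lfloor288\ln N+200f\rfloor+1$ queries we have $\Psi<4^{-f}$.

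Let $c$ and $c'$ represent $z$ and $z'$. Each was refuted at most $f$ times, so $\omega(c)\omega(c')\ge4^{-f}$, and $(c,c')$ is not a conflict. If $|z_i|\ge\gamma\|z\|_\infty$, then $|c_i|\ge(\gamma-\tau)/(1+\xi)\ge\gamma/2$, and hence $\sgn(c_i)c_i'>2\tau$. Both $|c_i|$ and $|c_i'|$ exceed $2\tau$, so $z_i$ has the sign of $c_i$ and $z_i'$ has the sign of $c_i'$. These two signs agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
Apply Proposition \ref{search} to a cover satisfying \eqref{eq:N} with $(k,K)=(d,2)$. Output any $w'\in W$ such that $z(w')$ is nonzero and disagrees with at most $f$ answers, or an arbitrary member of $W$ if there is none. If $z(w)\ne0$ then $w$ itself qualifies, and the proposition applies to $z(w)$ and $z(w')$.
\end{proof}

To label the pool exactly without knowing $L$, the analyst must be able to tell a tie from a very small difference.

\begin{lem}\label{zero}
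If $Z$ has growth $(k,K)$ and $A\subseteq\{1,\dots,n\}$, then $O(k\log(Kn))$ deterministic queries decide whether $z_i=0$ for all $i\in A$.
\end{lem}

\begin{proof}
Let $z_A$ be $z$ with the coordinates outside $A$ set to zero. The set $\{z_A:z\in Z\}$ also has growth $(k,K)$. Lemma \ref{cover} gives it a $(\frac1{4n},\frac1{4n})$-cover of size $N'$, with $\log N'=O(k\log(Kn))$, whose members are supported on $A$.

Let $q$ have independent uniform $\pm1$ entries on $A$ and zeros elsewhere. For each $c$ in the cover, $q\cdot c\le-1$ with probability at least $1/4$: a coordinate of absolute value $1$ contributes $-1$ with probability $1/2$, and the remaining sum is symmetric. By a union bound there is a list of $\lfloor\log_{4/3}N'\rfloor+1$ such vectors that contains, for every $c$, a vector $q$ with $q\cdot c\le-1$. If $c$ represents $z_A$, then $q\cdot z/\|z_A\|_\infty\le-1+1/2<0$. So $z_A=0$ if and only if every query on the list is answered $1$.
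\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We show that growth $(k,K)$ implies a bound of $O(k\log(KnL))$. The two cases of the theorem are $(d,2)$ and $(k,22D)$.

First use Lemma \ref{zero} to test whether $z=0$, and stop if so. Otherwise proceed in rounds $r=0,1,\dots$, with $L_r=(Kn)^{2^r}$. In round $r$, run Proposition \ref{search} with $\gamma=2^{-L_r}$ and $f=0$. Let $J$ be the set of coordinates on which all nonzero members of $Z$ consistent with the answers have the same strict sign. The analyst now knows the sign of $z_i$ for $i\in J$. Test whether $z$ vanishes outside $J$, and stop if it does. Upon stopping, all labels are known.

By Proposition \ref{search}, $J$ contains every $i$ with $|z_i|\ge2^{-L_r}\|z\|_\infty$. So the strategy stops no later than the first round with $L_r\ge L$, and for that round $L_r\le\max\{Kn,L^2\}$. By \eqref{eq:N} and Lemma \ref{zero}, round $r$ costs $O(k\log L_r)$ queries. These bounds double from one round to the next, so the total is $O(k\log(KnL))$.
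\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary \ref{pac}]
Rescale each sampled pair with $x^i\ne y^i$ so that $\|x^i-y^i\|_2=1$, and apply Theorem \ref{robust} with $f=0$. Now $\|z\|_\infty\le\|w\|_2$, so the output agrees with the agent on every sampled pair outside the exceptional set in the hypothesis. By a Chernoff bound, with probability at least $1-\zeta/2$ at most $\varepsilon n/2$ sampled pairs lie in that set. The statement accompanying \eqref{eq:n} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
In the first case, each nonzero $|z_i|$ lies between $2^{-kDB}$ and $T\,2^{2B+1}(D+1)^k$. Hence $L=O(kDB+\log T)$, and Theorem \ref{exact} applies.

In the second case, rescale the pairs so that each polynomial $z_i(\theta)$ that is not identically zero has maximum absolute value $1$ on $[0,1]^k$. The inequality of Brudnyi and Ganzburg \cite{BG} states that for a polynomial $P$ of degree at most $D$ and a set $E\subseteq[0,1]^k$ of measure $|E|>0$,
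$$\sup_{[0,1]^k}|P|\le(4k/|E|)^D\sup_E|P|.$$
So $|z_i(\theta)|\le(\zeta/(4kn))^D$ on a set of measure at most $\zeta/n$. Outside the union of these sets, $L\le2+D\log(4kn/\zeta)$, and again Theorem \ref{exact} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{analytic}]
Let $Z=\{z(\theta):\|z(\theta)\|_\infty\ge\gamma\}$. If the agent's vector is not in $Z$, nothing is claimed. Define $\xi$ and $\tau$ by \eqref{eq:par} with $\gamma/M$ in place of $\gamma$.

The set $\Omega$ contains a product of Bernstein ellipses around the cube. So the Chebyshev coefficients of each $w_t$ are $O(M\varrho^{-j})$ in total degree $j$, for some $\varrho>1$ depending only on $\Omega$. Truncating the series gives polynomial weights of degree $D=O(\log(M/(\gamma\tau)))=O(n\log(nM/\gamma))$ that are within $\gamma\tau/4$ of the true weights on the cube. The corresponding vectors $\tilde z(\theta)$ satisfy $\|\tilde z-z\|_\infty\le\gamma\tau/4$. For $z\in Z$, the normalizations of $z$ and $\tilde z$ therefore differ by at most $\tau/2$ in each coordinate.

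Hence a $(\xi,\tau/2)$-cover for the polynomial model is a $(\xi,\tau)$-cover of $Z$. By Lemma \ref{cover} there is one with $\log N=O(\log(n\log(M/\gamma)))$. Run Proposition \ref{search} with $f=0$, and output the labels of any member of $Z$ consistent with the answers. Since $\|z\|_\infty\le M$, these are correct whenever $|z_i|\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lottery}]
Read the two mixtures in a mixture query as lotteries. The answer is still $\one[q\cdot z\ge0]$. If $q$ has at most two nonzero entries, each lottery has at most two outcomes. By Sauer's lemma $Z$ has growth $(d,2)$, and the proofs of Theorems \ref{exact} and \ref{robust} used nothing else.
\end{proof}

\section{Lower Bounds}

In this section we prove Theorem \ref{lower} and Proposition \ref{stream}. Throughout the proof of the theorem, $m$ is larger than a suitable absolute constant.

\subsection{The model}

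Define polynomials in one variable by
$$u(x)=\prod_{r=0}^m(x-r),\qquad p_j(x)=1-2\prod_{\substack{0\le r\le m\\r\ne j}}\frac{x-r}{j-r}\qquad(1\le j\le m).$$
For $r\in\{0,\dots,m\}$ we have $p_j(r)=-1$ if $r=j$, and $p_j(r)=1$ otherwise. For $\theta\in[-\frac12,m+\frac12]^k$, put
$$v_{a,j}(\theta)=u(\theta_a)^j\,p_j(\theta_a)\qquad(1\le a\le k,\ 1\le j\le m).$$
These polynomials have degree at most $m^2+2m\le3m^2$. We call the $m$ coordinates with a given $a$ a \emph{block}.

To obtain a discounting model, list the polynomials as $v_1,\dots,v_{T-1}$, put $v_T=0$, and let $V\ge1$ bound all of them in absolute value on the parameter box. Set
$$w_t=\frac1{4VT}\sum_{s=t}^T(2V+v_s).$$
Then $1>w_1>\dots>w_T=1/(2T)$. Moreover $v_t=4VT(w_t-w_{t+1}-w_T)$ for $t<T$, so there is a pool of $km$ pairs whose utility differences are exactly the $v_{a,j}$. Every membership query asks whether some affine form
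\begin{equation}\label{eq:query}
q_0+\sum_{a,j}q_{a,j}v_{a,j}
\end{equation}
is nonnegative.

If $r\in\{0,\dots,m\}$ and $|x-r|\le1/2$, then $|u(x)|\ge|x-r|/4$. Also $u$ changes sign at $r$. So for every $0<t\le1/8$ there is a point $x_r(t)$ within $4t$ of $r$ at which $u=t$. Since $|p_j'|\le2(m+1)^m$ on $[-\frac12,m+\frac12]$,
\begin{equation}\label{eq:perr}
|p_j(x_r(t))-p_j(r)|\le8(m+1)^m\,t.
\end{equation}

\subsection{Hiding a scale}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $R=\lfloor L/(2m^3)\rfloor$, so that $R\ge m^6$ and $R\ge\sqrt L$. Independently for each block $a$, choose a \emph{level} $\ell_a$ uniformly from $\{1,\dots,R\}$ and a number $b_a$ uniformly from $[1,2]$. Put
$$t_a=b_a2^{-m^2\ell_a}.$$
The \emph{base agent} has $\theta_a=x_0(t_a)$ for all $a$. For $1\le a\le k$ and $1\le r\le m$, the \emph{variant} $(a,r)$ is the same except that $\theta_a=x_r(t_a)$. By \eqref{eq:perr}, all coordinates of the base agent are positive, while the variant $(a,r)$ has $v_{a,r}<0$. All of these agents have $2^{-m^3R-1}\le|v_{a,j}|\le1$, so their precision is at most $L$.

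Let the true agent be the base agent with probability $1/2$, and a uniformly random variant otherwise. By averaging over a strategy's randomness, it suffices to show that every deterministic decision tree of depth
$$Q\le\min\left\{\frac m{20},\ \frac k{40}\log R\right\}$$
errs with probability greater than $1/3$.

\emph{One query.} Fix a query \eqref{eq:query} and a block $a$. The \emph{sizes} of its terms at level $\ell$ are $H_j=|q_{a,j}|2^{-m^2\ell j}$. Call $\ell$ \emph{ambiguous} if two nonzero sizes have a ratio in $[2^{-m^2/2},2^{m^2/2}]$. For each pair of indices, the logarithm of the ratio changes by at least $m^2$ when $\ell$ increases by one. So at most $m^2$ levels are ambiguous.

Suppose that $\ell_a$ is not ambiguous and that some $q_{a,j}$ is nonzero. Let $j^*$ be the index of the largest size $H$ at level $\ell_a$, and call it the \emph{dominant} index. Consider the base agent, or any variant $(a,r)$ with $r\ne j^*$. By \eqref{eq:perr}, the contribution of block $a$ to \eqref{eq:query} differs from $q_{a,j^*}t_a^{j^*}$ by at most
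$$2^mH\cdot8(m+1)^m2^{1-m^2}+m\cdot2^{m+1}2^{-m^2/2}H\le\eta H,\qquad\text{where }\eta=2^{-m^2/4}.$$
Let $Y$ be the value of \eqref{eq:query} for the base agent, with the contribution of block $a$ replaced by $q_{a,j^*}t_a^{j^*}$. Say that there is a \emph{near tie} if $|Y|\le\eta H$. Given all the random choices except $b_a$, the ratio $Y/H$ is a constant plus or minus $b_a^{j^*}$, and $j^*\ge1$. So a near tie has probability at most $2\eta$.

In the absence of a near tie, the base agent and all variants $(a,r)$ with $r\ne j^*$ give the same answer. If all the $q_{a,j}$ vanish, this is true for every $r$.

\emph{The whole tree.} The tree has fewer than $2^Q$ queries. So the probability of a near tie for any query and any block is at most $2^Qk\cdot2\eta\le1/50$.

For a fixed leaf, call block $a$ \emph{exposed} if $\ell_a$ is ambiguous for some query on the path to that leaf. These events are independent over $a$, and each has probability at most $Qm^2/R\le R^{-1/2}$. The probability that some leaf has at least $k/10$ exposed blocks is therefore at most
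$$2^Q\,2^k\,R^{-k/20}\le(2R^{-1/40})^k\le1/50.$$

Suppose that neither of these two bad events occurs, and follow the path of the base agent. At least $0.9k$ blocks are not exposed at its leaf. In each of them, at least $m-Q\ge0.95m$ indices $r$ are not dominant for any query on the path. Each corresponding variant gives the same answers as the base agent and reaches the same leaf. The output at that leaf is wrong either for the base agent or for all of these variants. So the probability of error is at least
$$0.96\cdot\tfrac12\cdot0.9\cdot0.95>\tfrac13.$$
Since $\log R\ge\frac12\log L$, the theorem follows.
\end{proof}

\subsection{Asking only about the pool}

\begin{proof}[Proof of Proposition \ref{stream}]
The weights are $(\delta,\delta^2,\delta^3)$. Choose pair $i$ so that
$$z_i=\delta\left(\delta-\frac{i-1}n\right)\left(\delta-\frac in\right).$$
The agent with $\delta=(j-\frac12)/n$ has $z_j<0$ and $z_i>0$ for all $i\ne j$. Its precision is $O(\log n)$, since $1/(4n^2)\le|z_i|/\delta\le1$. A deterministic strategy that inspects at most $Q$ pairs of the pool is correct for at most $Q+1$ of these $n$ agents. Choosing $j$ uniformly at random gives $(Q+1)/n\ge2/3$.
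\end{proof}

\appendix

\section{Cutting a spread distribution}

\begin{proof}[Proof of Lemma \ref{cut}]
Let $\kappa=1/72$, and let $O$ be the set of nonzero $g\in\RR^n$ with $\nu\{x:g\cdot x>\sigma\|g\|_2\}\ge\kappa$. Since $\nu$ is finitely supported, $O$ is open. Suppose that the lemma fails, so that $O$ and $-O$ are disjoint.

Let $G$ be a $2\times n$ matrix with independent standard Gaussian entries, and write $\|G\|$ for its Frobenius norm. Almost surely $G$ has rank $2$. The curve $\{G^{\top}a:a\in\RR^2,\ \|a\|_2=1\}$ is then connected and symmetric about the origin, so it is not covered by the disjoint open sets $O$ and $-O$. Hence there is a unit vector $a$ with
$$\nu\{x:|a\cdot Gx|\le\sigma\|G\|\}>1-2\kappa.$$
If $x$ and $y$ both lie in this set, then expanding the determinant in the basis $a,a^\perp$ gives
\begin{equation}\label{eq:det}
|\det(Gx,Gy)|\le2\sigma\|G\|^2.
\end{equation}
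So for almost every $G$, two independent draws $x,y$ from $\nu$ satisfy \eqref{eq:det} with probability at least $1-4\kappa$.

Now fix unit vectors $x,y$ at angle $\varphi$. Then $\det(Gx,Gy)$ is distributed as $\sin\varphi\cdot\det(A,B)$, where $A$ and $B$ are independent standard Gaussian vectors in $\RR^2$. Given $A$, the determinant $\det(A,B)$ is a centered Gaussian with standard deviation $\|A\|_2$. Therefore
$$\PP[|\det(A,B)|\le t]\le t\sqrt{2/\pi}\;\EE\|A\|_2^{-1}=t.$$
Also $\PP[\|G\|^2>8n]\le1/4$ by Markov's inequality. So if $\sin\varphi>\rho/\sqrt2$, the probability over $G$ of \eqref{eq:det} is at most
$$\frac14+\frac{16\sqrt2\,n\sigma}\rho<\frac12.$$
Comparing the two estimates, two independent draws from $\nu$ have $\sin\varphi>\rho/\sqrt2$ with probability at most $8\kappa$.

It follows that for some unit vector $u$, a $\nu$-mass of at least $1-8\kappa$ consists of points whose angle with $u$ has sine at most $\rho/\sqrt2$. Each such point is within distance $\rho$ of $u$ or of $-u$. On the first of these two balls $u\cdot y>\sigma$, and on the second $u\cdot y<-\sigma$. Since $u$ does not belong to both $O$ and $-O$, one of the balls has mass less than $\kappa$. The other then has mass greater than $1-9\kappa=7/8$, contrary to the hypothesis.
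\end{proof}

\end{document}
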